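# Asymptotically sharp evaluation counts for common solution problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T_1,\dots,T_m$, $m\ge2$, be nonexpansive mappings of a Hilbert space with a common fixed point within a known distance $R$ of the starting point. We ask how often each mapping must be evaluated to find a point $x$ with $\|x-T_ix\|\le\varepsilon_i$ for all $i$. Put
$$N_i^*=\frac{R^2}{\varepsilon_i(\varepsilon_i+\min_{j\ne i}\varepsilon_j)}.$$
In infinite dimensions, every method, deterministic or randomized, needs at least $N_i^*-1$ evaluations of $T_i$ in the worst case, even if the other mappings are known. We construct a deterministic anchored splitting method that attains all $m$ bounds at once, up to a factor tending to one as $\max_i\varepsilon_i/R\to0$. Here $m$ is fixed and the ratios of the tolerances are unrestricted. For deterministic methods, we also find the asymptotically sharp counts under a global linear error bound whose constants tend to zero. The results are applied to common solutions of fixed point problems and monotone inclusions.

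**Keywords:** common fixed point; zero point; nonexpansive mapping; splitting algorithm; oracle complexity

## 1 Introduction; preliminaries

Throughout, $H$ is a real Hilbert space, $P_C$ is the metric projection onto a nonempty closed convex set $C$, and $F(T)$ is the fixed point set of a mapping $T$. We call $T$ *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. A mapping $A$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$, or equivalently if $I-2\alpha A$ is nonexpansive.

Zhang [1] considered the common solution problem
$$\text{find } x\in F(S)\cap(A+B)^{-1}(0),\tag{1.1}$$
where $S$ is nonexpansive, $A$ is inverse-strongly monotone and $B$ is maximal monotone; see also [2]. The strongly convergent algorithm of [1] combines splitting [3] with viscosity approximation [4], whose simplest form is Halpern's anchored iteration [5]. Each step evaluates $S$, $A$ and a resolvent of $B$ once.

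A convergence theorem does not tell us how many evaluations the problem requires, or whether the operators should be used equally often. If $S$ is expensive, can extra evaluations of $A$ save evaluations of $S$? We answer these questions to leading order, for any fixed number of mappings.

Let $m\ge2$, $x_0\in H$ and $R>0$. A family of nonexpansive mappings $T_1,\dots,T_m:H\to H$ is *admissible* if $\Omega=\bigcap_iF(T_i)$ contains a point within distance $R$ of $x_0$. Given positive tolerances $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$, an *$\varepsilon$-solution* is a point $x$ such that
$$\|x-T_ix\|\le\varepsilon_i,\qquad i=1,\dots,m.$$
A *method* knows $x_0$, $R$ and $\varepsilon$. It evaluates mappings of its choice at points of its choice, using all previous answers, and then returns a point. Only evaluations are counted. Put
$$\varepsilon_i'=\min_{j\ne i}\varepsilon_j,\qquad N_i^*=\frac{R^2}{\varepsilon_i(\varepsilon_i+\varepsilon_i')}.\tag{1.2}$$

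If $H$ is infinite-dimensional, then $N_i^*-1$ evaluations of $T_i$ are necessary in the worst case, even when all other mappings are known (Theorem 2.1). Our main result, Theorem 2.5, is that a single method needs only $(1+o(1))N_i^*$ evaluations of $T_i$, for all $i$ simultaneously. This holds for fixed $m$ as $\max_i\varepsilon_i/R\to0$, uniformly in the ratios $\varepsilon_i/\varepsilon_j$. Thus, to leading order, the sufficient worst-case budgets $(N_1,\dots,N_m)$ form an orthant with corner (1.2), and evaluations of one mapping cannot be traded for evaluations of another. Theorem 2.7 is the corresponding deterministic result for the distance to $\Omega$ under a global linear error bound.

For one mapping, the complexity is known. Halpern's iteration has residual $O(R/n)$ after $n$ steps [6]. The precise bound is $2R/(n+1)$ [7, 8], and Park and Ryu [9] showed that no deterministic method improves on it. Recent work treats normed spaces [10] and finite sums of monotone operators [11], where the residual of the sum is measured. For several mappings, the classical Fejér argument [12], which applies $(I+T_i)/2$ whenever the $i$th tolerance is violated, needs at most $4R^2/\min_j\varepsilon_j^2+1$ evaluations of each mapping. Cyclic Halpern iterations were studied in [13], and linear convergence under regularity assumptions in [12, 14]. Separate counts for different oracles are the subject of sliding methods in convex optimization [15]. We have not found the counts (1.2), or their simultaneous attainment, in the literature.

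Several tools are borrowed. Our lower bounds use shift operators with adaptively chosen coordinates, as in [9, 16], and a threshold that hides coordinates from randomized methods, as in [17]. The elementary step of our algorithm is a Landweber-type step, familiar from split fixed point problems [18]. The new ingredients are a backward sweep of reflections in small balls, which produces the constant in (1.2), and a way of nesting such sweeps with arbitrarily small loss.

We shall use two known lemmas. The first follows from the usual potential function for Halpern's iteration. We include the proof because we need the second estimate.

**Lemma 1.1** (cf. [7, 9, 19]) *Let $\Phi$ be a nonexpansive mapping of a Hilbert space, let $u\in F(\Phi)$ and $\|X_0-u\|\le R$, and let*
$$X_{k+1}=\frac1{k+2}X_0+\frac{k+1}{k+2}\Phi X_k,\qquad k\ge0.\tag{1.3}$$
*Then, for all $n\ge0$,*
$$\|X_n-\Phi X_n\|\le\frac{2R}{n+1},\qquad \|X_n-u\|^2-\|\Phi X_n-u\|^2\le\frac{R^2}{n+1}.$$

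*Proof* Put $G_k=X_k-\Phi X_k$. Nonexpansiveness gives
$$2\langle G_{k+1}-G_k,X_{k+1}-X_k\rangle\ge\|G_{k+1}-G_k\|^2.$$
Multiply by $(k+1)(k+2)$ and substitute
$$\begin{aligned}(k+1)(X_{k+1}-X_k)&=X_0-X_{k+1}-(k+1)G_k,\\ (k+2)(X_{k+1}-X_k)&=X_0-X_k-(k+1)G_k\end{aligned}$$
in the inner products with $G_{k+1}$ and $G_k$, respectively. This shows that $k(k+1)\|G_k\|^2+2(k+1)\langle G_k,X_k-X_0\rangle$ is nonincreasing in $k$, and it vanishes at $k=0$. The number
$$\Delta=\|X_n-u\|^2-\|\Phi X_n-u\|^2=2\langle G_n,X_n-u\rangle-\|G_n\|^2\ge0$$
therefore satisfies $(n+1)\|G_n\|^2+\Delta\le2\langle G_n,X_0-u\rangle\le2R\|G_n\|$. Both estimates follow. □

**Lemma 1.2** (Kirszbraun–Valentine [20]) *Every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

## 2 Main results

We begin with the lower bounds. For a randomized method, the queries and the output are assumed to be measurable functions of the random seed and the previous answers.

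**Theorem 2.1** *Let $H$ be infinite-dimensional and let $p_*>0$. Suppose that a method returns an $\varepsilon$-solution with probability at least $p_*$ for every admissible family.*

(a) *If it evaluates $T_i$ at most $N$ times, then $N+1\ge N_i^*$. This holds even if the other mappings are known in advance.*

(b) *If $m=2$ and it makes at most $N$ queries in total, then $N+1\ge R^2/(\varepsilon_1\varepsilon_2)$. This holds even if a query at $w$ returns both $T_1w$ and $T_2w$.*

*Proof* We may assume that $x_0=0$, that exactly $N$ counted queries are made, and that the method is defined for arbitrary answers. Put $a=R/\sqrt{N+1}$, take $0<\beta<a/(N+1)$, and set
$$h=a-(N+1)\beta,\qquad\phi(s)=\max\{s-\beta,0\}.$$
Fix an orthonormal sequence $\{f_l\}_{l\ge0}$ and put $e_0=f_0$. Distinct vectors $e_1,\dots,e_{N+1}$ will be chosen among the other $f_l$. Writing $t=\langle x,e_0\rangle$, define $Zx=x-2te_0$ and
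$$T^\pm x=ae_1+\sum_{k=1}^N\phi(\langle x,e_k\rangle)e_{k+1}\pm\sqrt{t^2+\bigl(h-\phi(\langle x,e_{N+1}\rangle)\bigr)^2}\;e_0.$$
These mappings are nonexpansive, since $\phi$ and the Euclidean norm are $1$-Lipschitz and each coordinate of $x$ is used once. All three fix the point $\sum_{k=1}^{N+1}(a-(k-1)\beta)e_k$, whose norm is at most $R$.

Let $1\le j\le N+1$. If $\langle x,e_k\rangle\le\beta$ for all $k\ge j$, then
$$T^\pm x=ae_1+\sum_{k=1}^{j-1}\phi(\langle x,e_k\rangle)e_{k+1}\pm\sqrt{t^2+h^2}\;e_0.\tag{2.1}$$
The right-hand side involves only $e_0,\dots,e_j$.

For (a), take $T_i=T^+$, assign $Z$ to another index whose tolerance is $\varepsilon_i'$, and let the remaining mappings be the identity. For (b), take $T_1=T^+$ and $T_2=T^-$.

Consider an auxiliary run in which the $j$th counted query $w_j$ is answered by the right-hand side of (2.1). Denote the output by $w_{N+1}$. The random vectors $w_1,\dots,w_j$ do not depend on $e_j,\dots,e_{N+1}$, and their inner products with $f_l$ tend to zero almost surely as $l\to\infty$. We can therefore choose $e_1,\dots,e_{N+1}$ successively so that
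$$\Pr\Bigl(\max_{l\le j}\langle w_l,e_j\rangle>\beta\Bigr)<\frac{p_*}{N+1},\qquad j=1,\dots,N+1.$$
With probability greater than $1-p_*$, none of these events occurs. In that case the true run coincides with the auxiliary run, and the output satisfies (2.1) with $j=N+1$. Hence some $\varepsilon$-solution $x$ satisfies
$$\langle x-T^\pm x,e_0\rangle=t\mp\sqrt{t^2+h^2}.$$

In case (a), this gives $\sqrt{t^2+h^2}\le\varepsilon_i+|t|$, while $2|t|=\|x-Zx\|\le\varepsilon_i'$. Thus $h^2\le\varepsilon_i(\varepsilon_i+\varepsilon_i')$. In case (b),
$$\varepsilon_1\varepsilon_2\ge\bigl(\sqrt{t^2+h^2}-t\bigr)\bigl(\sqrt{t^2+h^2}+t\bigr)=h^2.$$
Letting $\beta\to0$ proves both assertions. □

We now describe the splitting step. Let $E$ be a Hilbert space and let $U_j:E\to E$, $j\in J$, be nonexpansive, where $2\le|J|<\infty$. Fix $\lambda\in(0,1]$, numbers $\tau_j>0$ and integers $p_j\ge1$. Put $\tau_j'=\min_{l\ne j}\tau_l$ and $q=\sum_jp_j$, and choose a list $j(1),\dots,j(q)$ in which each $j$ occurs $p_j$ times. Let $Q_j=2P_{B_j}-I$, where $B_j$ is the closed ball in $E$ with center $0$ and radius $\tau_j/2$.

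Equip $E\times E^q$ with the norm
$$\|(z,d_1,\dots,d_q)\|^2=\|z\|^2+\lambda^{-1}\sum_k\|d_k\|^2,$$
and identify $z\in E$ with $(z,0,\dots,0)$. Given $X=(z,d_1,\dots,d_q)$, start from $z_0=z$ and compute, for $k=1,\dots,q$,
$$\begin{cases}w_k=z_{k-1}+d_k,\quad r_k=(w_k-U_{j(k)}w_k)/(1+\lambda),\\ z_k=z_{k-1}-r_k,\quad c_k=d_k-\lambda r_k.\end{cases}\tag{2.2}$$
Then start from $y_q=0$ and compute, for $k=q,\dots,1$,
$$\begin{cases}v_k=y_k+c_k,\quad s_k=(Q_{j(k)}v_k-v_k)/(1+\lambda),\\ y_{k-1}=y_k+s_k,\quad d_k^+=c_k+\lambda s_k.\end{cases}\tag{2.3}$$
Set $\Psi X=(z_q,d_1^+,\dots,d_q^+)$. This *double sweep* evaluates $U_j$ exactly $p_j$ times. The offsets $d_k$ allow us to control all residuals at one point, although the mappings are evaluated at different points. We write
$$\sigma_k=Q_{j(k)}v_k-v_k,\qquad\Lambda=\sum_k\tau_{j(k)}\|\sigma_k\|,\qquad\delta=2\sqrt{1+q/\lambda}\,\|X-\Psi X\|.$$

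**Lemma 2.2** *The double sweep has the following properties.*

(a) *$\Psi$ is nonexpansive. Every common fixed point $u$ of the $U_j$ is fixed by $\Psi$, and*
$$\|X-u\|^2-\|\Psi X-u\|^2\ge\frac1{1+\lambda}\Bigl(\Lambda+\sum_k\bigl(\|w_k-u\|^2-\|U_{j(k)}w_k-u\|^2\bigr)\Bigr).$$

(b) *For every $k$,*
$$\|w_k-U_{j(k)}w_k\|\le\|\sigma_k\|+\delta,\qquad\|w_k-z\|\le\tfrac12(\tau_{j(k)}+\|\sigma_k\|)+\delta.$$

(c) *If $\delta\le\tau_j$, then*
$$\|z-U_jz\|\le\max\Bigl\{\tau_j,\frac{\Lambda}{p_j(\tau_j+\tau_j')}\Bigr\}+2\delta.$$

*Proof* (a) Each of the $2q$ steps replaces a pair $(x,d)$ by $(x-r,d-\lambda r)$, where $w=x+d$, $r=(w-Uw)/(1+\lambda)$, and $U$ is one of the nonexpansive mappings $U_j,Q_j$. Consider two runs, marking the second with bars. Expanding the squares shows that such a step decreases $\|x-\bar x\|^2+\lambda^{-1}\|d-\bar d\|^2$ by exactly
$$\frac{\|w-\bar w\|^2-\|Uw-U\bar w\|^2}{1+\lambda}\ge0.\tag{2.4}$$
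The variable $y$ starts at zero in both runs and is discarded at the end. So $\Psi$ is nonexpansive.

In the run from $u$ we have $\bar w_k=u$ and $\bar v_k=0$. Moreover, $Q_jv=v$ on $B_j$ and $Q_jv=(\tau_j/\|v\|-1)v$ outside $B_j$. In both cases,
$$\|v\|^2-\|Q_jv\|^2=\tau_j\|Q_jv-v\|.$$
Summing (2.4) over all steps gives the inequality.

(b) Put $g=\sum_kr_k$. Then $\|X-\Psi X\|^2=\|g\|^2+\lambda\sum_k\|r_k-s_k\|^2$, and the Cauchy–Schwarz inequality gives
$$\|g\|+\sum_k\|r_k-s_k\|\le\delta/2.$$
Since $U_{j(k)}w_k=z_k+c_k$, we have
$$\begin{aligned}U_{j(k)}w_k-z-v_k&=-g+\sum_{l>k}(r_l-s_l),\\ w_k-z-Q_{j(k)}v_k&=-g+\sum_{l>k}(r_l-s_l)+(1+\lambda)(r_k-s_k).\end{aligned}$$
As $\lambda\le1$ and $\sigma_k=(1+\lambda)s_k$, it follows that
$$\|U_{j(k)}w_k-z-v_k\|+\|w_k-z-Q_{j(k)}v_k\|\le\delta,\qquad\Bigl\|\sum_k\sigma_k\Bigr\|\le\delta.\tag{2.5}$$
The first inequality and the identity $Q_{j(k)}v_k=P_{B_{j(k)}}v_k+\sigma_k/2$ yield (b).

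(c) Put $\rho=z-U_jz$ and $\tau=\tau_j$. We may assume that $\|\rho\|>\tau+2\delta$. For each $k$ with $j(k)=j$, (2.5) and the nonexpansiveness of $U_j$ give
$$\|\rho+v_k\|\le\|z+v_k-U_jw_k\|+\|w_k-z\|\le\|Q_jv_k\|+\delta.\tag{2.6}$$
If $\|v_k\|\le\tau$, then $\|v_k\|+\|Q_jv_k\|\le\tau$, and (2.6) contradicts our assumption. Thus $\|v_k\|>\tau$. With $s=\|\sigma_k\|$ and $e=\sigma_k/s$, this means that
$$v_k=-\frac{s+\tau}2e,\qquad\|Q_jv_k\|=\frac{s-\tau}2.$$
Using (2.6) and $\delta\le\tau$, we obtain
$$\Bigl\|\rho-\frac{s+\delta}2e\Bigr\|\le\frac{s-\tau}2+\delta+\frac{\tau-\delta}2=\frac{s+\delta}2.$$
Squaring gives $\|\rho\|^2\le(s+\delta)\langle\rho,e\rangle\le\langle\rho,\sigma_k\rangle+\delta\|\rho\|$.

Consequently, the sum of the $p_j$ vectors $\sigma_k$ with $j(k)=j$ has norm at least $p_j(\|\rho\|-\delta)$. By (2.5), the sum of the remaining $\sigma_k$ has norm at least $p_j(\|\rho\|-2\delta)$. The first group has weight $\tau_j$ in $\Lambda$, and the second has weights at least $\tau_j'$. Hence $\Lambda\ge p_j(\tau_j+\tau_j')(\|\rho\|-2\delta)$. □

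For equal tolerances, this already gives an explicit algorithm.

**Corollary 2.3** *Let $T_1,\dots,T_m$ be admissible, let $\lambda\in(0,1]$, and fix $n$ with $n+1\ge32(1+m/\lambda)$. Define $\Psi$ with*
$$E=H,\qquad U_i=T_i,\qquad p_i=1,\qquad\tau_i=R\sqrt{\frac{1+\lambda}{2(n+1)}}.$$
*Run* (1.3) *with $\Phi=\Psi$ and $X_0=x_0$. The first component $x_n$ of $X_n$ costs $n$ evaluations of each mapping and satisfies*
$$\max_i\|x_n-T_ix_n\|\le R\sqrt{\frac{1+\lambda}{2(n+1)}}+\frac{8R\sqrt{1+m/\lambda}}{n+1}.$$

*Proof* At $X_n$, Lemmas 1.1 and 2.2(a) give $\Lambda\le2\tau_i^2$ and $\delta\le4R\sqrt{1+m/\lambda}/(n+1)\le\tau_i$. Apply Lemma 2.2(c). □

By Theorem 2.1, no method with this budget guarantees less than $R/\sqrt{2(n+1)}$ in infinite dimensions.

When the tolerances have very different sizes, $q$ must be large, and the error $\delta$ can exceed the smallest tolerance. We overcome this by nesting sweeps. The following definition records what is passed from one level to the next.

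Fix $\varepsilon$, a nonempty set $J\subset\{1,\dots,m\}$, and numbers $\ell>0$ and $\gamma\in(0,1]$. Let $\mathcal H$ be a Hilbert space containing $H$ as a closed subspace, and let $\pi$ be the orthogonal projection onto $H$. An *$(\ell,\gamma)$-block for $J$* is a procedure with input $X\in\mathcal H$. It evaluates each $T_i$, $i\in J$, a fixed number $n_i$ of times, and evaluates no other $T_i$. It returns $\Phi X\in\mathcal H$, a number $D(X)\ge0$ and a point $\xi(X)\in H$. For every nonexpansive family with $\Omega\ne\emptyset$, we require:

(B1) $\Phi$ is nonexpansive, and $\|\Phi X-u\|^2+D(X)\le\|X-u\|^2$ for all $u\in\Omega$;

(B2) if $D(X)\le\ell^2$ and $\|X-\Phi X\|\le\gamma\ell$, then $\|\xi(X)-\pi X\|\le\ell$ and $\|\xi(X)-T_i\xi(X)\|\le\varepsilon_i$ for all $i\in J$.

The *overhead* of the block is $\max_{i\in J}n_i\varepsilon_i(\varepsilon_i+\varepsilon_i')/\ell^2$.

To increase the scale $\ell$, we use a damped power. For a nonexpansive $\Phi$, a number $\eta\in(0,1/4]$ and an integer $n\ge1$, put $a=\eta/n$ and
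$$V_XY=aX+\eta Y+(1-a-\eta)\Phi Y,\qquad\Phi^{[n]}X=V_X^nX.$$
Induction over the $n$ steps shows that $\Phi^{[n]}$ is nonexpansive and fixes every point of $F(\Phi)$. The mapping $V_X$ is a $(1-a)$-contraction. Let $X^*$ be its fixed point. Since $1-(1-a)^n\ge1-e^{-\eta}\ge\eta(1-\eta)$, we have
$$\|X-X^*\|\le\frac{\|X-\Phi^{[n]}X\|}{\eta(1-\eta)}.\tag{2.7}$$
We also record the identity
$$(1-a-\eta)(Y-\Phi Y)=Y-V_XY+a(X-Y).\tag{2.8}$$

**Lemma 2.4** *Let $\eta\in(0,1/4]$ and $n\ge9$. An $(\ell,\gamma)$-block for $J$ with overhead $\kappa$ yields an $(\ell_1,\gamma_1)$-block for $J$ with overhead $\kappa/(1-3\eta)$, where*
$$\ell_1^2=(1-3\eta)n\ell^2,\qquad\gamma_1=\gamma\eta^2/6.$$
*In particular, $\gamma_1$ does not depend on $n$.*

*Proof* Put $Y_k=V_X^kX$ and $G_k=Y_k-\Phi Y_k$. Define
$$\Phi_1X=Y_n,\qquad D_1(X)=(1-2\eta)\sum_{k<n}D(Y_k),\qquad\xi_1(X)=\xi(Y_{k_*}),$$
where $k_*$ minimizes $D(Y_k)+\gamma^{-2}\|G_k\|^2$ over $0\le k<n$. The old block is called $n$ times, which gives the stated overhead.

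For $u\in\Omega$, convexity and (B1) give
$$\|Y_{k+1}-u\|^2\le a\|X-u\|^2+(1-a)\|Y_k-u\|^2-(1-a-\eta)D(Y_k).$$
Iterating and using $(1-a)^{n-1}(1-a-\eta)\ge1-2\eta$, we obtain (B1) for the new block.

Suppose that $D_1(X)\le\ell_1^2$ and $\|X-\Phi_1X\|\le\gamma_1\ell_1$. By (2.7), the distance $\varrho=\|X-X^*\|$ is at most $2\gamma_1\ell_1/\eta=\gamma\eta\ell_1/3$. Since $V_X=\eta I+(1-\eta)W$ with $W$ nonexpansive,
$$\|Y_{k+1}-X^*\|^2\le\|Y_k-X^*\|^2-\eta\|Y_{k+1}-Y_k\|^2.$$
Hence $\|Y_k-X\|\le2\varrho$ and $\sum_k\|Y_{k+1}-Y_k\|^2\le\varrho^2/\eta$. From (2.8) and $1-a-\eta\ge1/2$ we get
$$\sum_{k<n}\|G_k\|^2\le\frac{8\varrho^2}\eta+32na^2\varrho^2\le\frac{9\varrho^2}\eta\le\eta\gamma^2\ell_1^2.$$
Therefore
$$\sum_{k<n}\bigl(D(Y_k)+\gamma^{-2}\|G_k\|^2\bigr)\le\Bigl(\frac{1-3\eta}{1-2\eta}+\eta\Bigr)n\ell^2\le n\ell^2.$$
So (B2) for the old block applies at $Y_{k_*}$. The point $\xi_1(X)$ meets the tolerances indexed by $J$, and
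$$\|\xi_1(X)-\pi X\|\le\ell+2\varrho\le\tfrac23\ell_1+\tfrac16\ell_1\le\ell_1.$$
This proves (B2) for the new block. □

We can now attain all the lower bounds of Theorem 2.1(a) with one method.

**Theorem 2.5** *For every $m\ge2$ and $\zeta>0$ there is $c=c(m,\zeta)>0$ with the following property. Let $H$ be any real Hilbert space, and let*
$$0<\varepsilon_i\le cR,\qquad i=1,\dots,m.$$
*Then there is a deterministic method that returns an $\varepsilon$-solution for every admissible family and, for every $i$, evaluates $T_i$ at most*
$$(1+\zeta)\frac{R^2}{\varepsilon_i(\varepsilon_i+\varepsilon_i')}$$
*times. The order in which the mappings are evaluated is fixed in advance.*

*Proof* By scaling, we may fix $R$. If the theorem fails, it fails for every term of a sequence of tolerance vectors with $\max_i\varepsilon_i\to0$. After relabeling and passing to a subsequence, we have $\varepsilon_1\le\dots\le\varepsilon_m$, and every ratio $\varepsilon_i/\varepsilon_{i+1}$ converges. We reach a contradiction by constructing the method for all sufficiently late terms. The construction is the same in every $H$. Below, a *constant* is a number independent of the term of the sequence.

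Cut the list $1,\dots,m$ wherever $\varepsilon_i/\varepsilon_{i+1}\to0$. This gives consecutive groups $J_1,\dots,J_s$. Let $h_t$ be the smallest tolerance in $J_t$. Then $\varepsilon_i/h_t$ is bounded for $i\in J_t$, and $h_{t-1}/h_t\to0$.

*Case 1: $|J_1|\ge2$.* We prove the following claim by induction on $t$.

*For every $\kappa>1$ there are constants $M\ge1$ and $\gamma\in(0,1]$ such that, for all late terms, there is an $(Mh_t,\gamma)$-block for $J_1\cup\dots\cup J_t$ with overhead at most $\kappa$.*

Fix a constant $\eta\in(0,1/4]$. At stage $t$ we write
$$h=h_t,\qquad\ell=Mh,\qquad\lambda=\eta,\qquad\tau_i=(1-\eta)\varepsilon_i\quad(i\in J_t).$$

For $t=1$, use the double sweep in $E=H$ for the mappings $T_i$, $i\in J_1$, with
$$p_i=\Bigl\lceil\frac{(1+\eta)\ell^2}{\tau_i(\tau_i+\tau_i')}\Bigr\rceil,\qquad\Phi=\Psi,\qquad D(X)=\frac\Lambda{1+\eta},\qquad\xi(X)=z.$$
Choose the constant $M$ so large that rounding up costs at most a factor $1+\eta$. The number $q$ remains bounded along the sequence. So there is a constant $\gamma$ such that $\|X-\Psi X\|\le\gamma\ell$ implies $2\delta\le\eta h$. Lemma 2.2(a) gives (B1). Lemma 2.2(c) gives (B2), because $\tau_i+\eta h\le\varepsilon_i$.

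The two smallest tolerances belong to $J_1$, so $\tau_i'=(1-\eta)\varepsilon_i'$. The overhead is thus at most $(1+\eta)^2/(1-\eta)^2$. Taking $\eta$ small proves the claim for $t=1$.

Let $t\ge2$. By induction, there is a block for $J_1\cup\dots\cup J_{t-1}$ with overhead at most $1+\eta$ and scale $o(h)$. Apply Lemma 2.4 to it. The resulting $\gamma_1$ is a constant, and for all late terms we can choose $n\ge9$ so that
$$\eta\gamma_1h/8\le\ell_1\le\eta\gamma_1h/7.\tag{2.9}$$
Denote this $(\ell_1,\gamma_1)$-block by $(\Phi_1,D_1,\xi_1)$ and its space by $E=H\oplus H'$.

Use the double sweep in $E$ for $U_0=\Phi_1$ and $U_i=T_i\oplus I$, $i\in J_t$, with
$$\tau_0=\frac{2\ell_1}{\gamma_1},\qquad p_0=\Bigl\lceil\frac{(1+\eta)\ell^2}{\ell_1^2}\Bigr\rceil,\qquad p_i=\Bigl\lceil\frac{(1+\eta)\ell^2}{\tau_i^2}\Bigr\rceil.$$
Again choose the constant $M$ so that rounding costs at most a factor $1+\eta$. Define
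$$\Phi=\Psi,\qquad D(X)=\frac1{1+\eta}\Bigl(\Lambda+\sum_{j(k)=0}D_1(w_k)\Bigr),\qquad\xi(X)=\xi_1(w_{k_*}),$$
where $k_*$ minimizes $D_1(w_k)+\tau_0\|\sigma_k\|$ among the indices with $j(k)=0$. Property (B1) follows from Lemma 2.2(a) and (B1) for the inner block.

By (2.9), $q$ and $\ell/\ell_1$ remain bounded. Choose a constant $\gamma$ such that $\|X-\Psi X\|\le\gamma\ell$ implies $\delta\le\gamma_1\ell_1/2$. Suppose that $X$ satisfies the two hypotheses of (B2). The choice of $p_0$ gives
$$D_1(w_{k_*})+\tau_0\|\sigma_{k_*}\|\le\ell_1^2.$$
In particular, $\|\sigma_{k_*}\|\le\gamma_1\ell_1/2$, and Lemma 2.2(b) gives $\|w_{k_*}-\Phi_1w_{k_*}\|\le\gamma_1\ell_1$. So (B2) for the inner block applies. The point $\xi=\xi(X)$ meets the tolerances of the earlier groups, and Lemma 2.2(b) also gives
$$\|\xi-\pi z\|\le\ell_1+\|w_{k_*}-z\|\le3\ell_1/\gamma_1\le\ell.$$
For $i\in J_t$, Lemma 2.2(c) gives $\|\pi z-T_i\pi z\|\le\tau_i+2\delta$. Since $I-T_i$ is $2$-Lipschitz,
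$$\|\xi-T_i\xi\|\le\tau_i+7\ell_1/\gamma_1\le\tau_i+\eta h\le\varepsilon_i.$$
This proves (B2).

The earlier groups contribute an overhead of at most $(1+\eta)^3/(1-3\eta)$. An index $i\in J_t$ contributes at most
$$\frac{(1+\eta)^2}{(1-\eta)^2}\Bigl(1+\frac{\varepsilon_i'}{\varepsilon_i}\Bigr),$$
and $\varepsilon_i'/\varepsilon_i\to0$. Taking $\eta$ small completes the induction.

Now take the block for $t=s$. Run (1.3) from $X_0=x_0$ with $n+1=\lceil R^2/\ell^2\rceil$, and return $\xi(X_n)$. Lemma 1.1 and (B1) give
$$D(X_n)\le\ell^2,\qquad\|X_n-\Phi X_n\|\le2\ell^2/R.$$
Since $\ell/R\to0$, the last quantity is eventually at most $\gamma\ell$. By (B2), the output is an $\varepsilon$-solution. The block is called $n+1$ times, so $T_i$ is evaluated at most $\kappa(1+\ell^2/R^2)N_i^*$ times. As $\kappa>1$ is arbitrary, Case 1 is settled for every $\zeta>0$.

*Case 2: $|J_1|=1$, that is, $\varepsilon_1/\varepsilon_2\to0$.* Fix $\eta\in(0,1/4]$ and put $n=\lfloor\eta^2\varepsilon_2/\varepsilon_1\rfloor$. The family $T_1^{[n]},T_2,\dots,T_m$ is admissible, and the tolerances $(n\varepsilon_1,\varepsilon_2,\dots,\varepsilon_m)$ fall under Case 1. For late terms, we can therefore find a point $x$ meeting these tolerances with at most
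$$(1+\eta)\,n\,\frac{R^2}{n\varepsilon_1(n\varepsilon_1+\varepsilon_2)}\le(1+\eta)N_1^*$$
evaluations of $T_1$, and at most $(1+\eta)N_i^*$ evaluations of every other $T_i$.

Let $x^*$ be the fixed point of the contraction $V_x$ associated with $T_1$, and put $\varrho=\|x-x^*\|$ and $a=\eta/n$. By (2.7),
$$a\varrho\le\frac{\varepsilon_1}{1-\eta},\qquad\varrho\le\frac{\eta\varepsilon_2}{1-\eta}.$$
Apply $\lceil n/\eta^2\rceil$ steps of (1.3) to $V_x$, starting at $x$, and call the result $y$. This takes at most $\varepsilon_2/\varepsilon_1+1=o(N_1^*)$ further evaluations of $T_1$.

Lemma 1.1 gives $\|y-V_xy\|\le2\eta a\varrho$. Since $V_x$ is a $(1-a)$-contraction, $\|y-x^*\|\le2\eta\varrho$, and so $\|y-x\|\le(1+2\eta)\varrho$. By (2.8),
$$\|y-T_1y\|\le\frac{(1+4\eta)a\varrho}{1-2\eta}\le\frac{1+4\eta}{(1-\eta)(1-2\eta)}\varepsilon_1.$$
For $i\ge2$, we have $\|y-T_iy\|\le\varepsilon_i+2\|y-x\|\le(1+4\eta)\varepsilon_i$.

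Thus $y$ is a $(1+K\eta)\varepsilon$-solution, where $K$ is an absolute constant. Apply this construction to the tolerances $\varepsilon/(1+K\eta)$. This multiplies every $N_i^*$ by $(1+K\eta)^2$, and taking $\eta$ small finishes the proof. □

Since $N_1^*+N_2^*=R^2/(\varepsilon_1\varepsilon_2)$ when $m=2$, Theorems 2.1(b) and 2.5 also determine the total cost for two mappings.

**Corollary 2.6** *Let $m=2$ and let $H$ be infinite-dimensional. As $\max\{\varepsilon_1,\varepsilon_2\}/R\to0$, the least worst-case total number of evaluations needed to find an $\varepsilon$-solution is*
$$(1+o(1))\frac{R^2}{\varepsilon_1\varepsilon_2}.$$

We next measure accuracy by the distance to the solution set. For known numbers $\theta_i>0$, consider the global linear error bound
$$\operatorname{dist}(x,\Omega)\le\max_i\frac{\|x-T_ix\|}{\theta_i},\qquad\forall x\in H,\tag{2.10}$$
and put $\theta_i'=\min_{j\ne i}\theta_j$.

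**Theorem 2.7** *Fix $m\ge2$ and let $0<r\le R/2$. Consider deterministic methods that return a point within distance $r$ of $\Omega$ for every admissible family satisfying* (2.10). *Put*
$$L_i^*=\frac{2\ln(R/r)}{\theta_i(\theta_i+\theta_i')}.$$
*The following statements hold as $\max_i\theta_i\to0$, uniformly in $r/R$ and in the ratios $\theta_i/\theta_j$.*

(a) *There is such a method that evaluates $T_i$ at most $(1+o(1))L_i^*$ times for every $i$.*

(b) *If $H$ is infinite-dimensional, every such method needs at least $(1-o(1))L_i^*$ evaluations of $T_i$ in the worst case, even when the other mappings are known.*

*Proof* (a) Fix $\eta\in(0,1/4]$, and suppose that we have a point $x$ with $\operatorname{dist}(x,\Omega)\le\varrho$. We show how to replace $\varrho$ by $\sqrt{1-\eta}\,\varrho$.

Run the method of Theorem 2.5 from $x$, with $\zeta=\eta$, radius $\sqrt\eta\,\varrho$ and tolerances $\sqrt{1-\eta}\,\theta_i\varrho$. This method exists when all $\theta_i$ are small. Since its schedule is fixed, it can be run even if the stated radius is too small. Test its output by evaluating each mapping once more. If all tolerances are met, then (2.10) shows that the output is within $\sqrt{1-\eta}\,\varrho$ of $\Omega$.

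Otherwise, let $K$ be the set of all $u$ such that $\|T_iw-u\|\le\|w-u\|$ for every evaluation $T_iw$ made in this phase, including the test. It is a known closed convex set containing $\Omega$. We claim that $\operatorname{dist}(x,K)>\sqrt\eta\,\varrho$.

If not, Lemma 1.2 provides nonexpansive mappings that agree with all observed values and fix $P_Kx$. They form an admissible family for the stated radius. On this family the method has the same run and fails the same test, contrary to Theorem 2.5. The claim follows, and hence
$$\operatorname{dist}(P_Kx,\Omega)^2\le\operatorname{dist}(x,\Omega)^2-\|x-P_Kx\|^2\le(1-\eta)\varrho^2.$$

Thus $\lceil2\eta^{-1}\ln(R/r)\rceil\le2(1+\eta)\eta^{-1}\ln(R/r)$ phases suffice. Each evaluates $T_i$ at most
$$\frac{(1+\eta)\eta}{(1-\eta)\theta_i(\theta_i+\theta_i')}+1$$
times. Letting $\max_i\theta_i\to0$ and then $\eta\to0$ proves (a).

(b) Let $x_0=0$, and put
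$$b^2=\frac{\theta_i(\theta_i+\theta_i')}{1-(\theta_i')^2/4},\qquad\omega=\sqrt{1-b^2},$$
where $0<b<1$ once all $\theta_j$ are small. For an orthonormal sequence $\{e_k\}_{k\ge0}$, let $u=bR\sum_{k\ge1}\omega^{k-1}e_k$, so that $\|u\|=R$. With $t=\langle x,e_0\rangle$, define
$$T_ix=bRe_1+\omega\sum_{k\ge1}\langle x,e_k\rangle e_{k+1}+\sqrt{t^2+b^2\|x-te_0-u\|^2}\;e_0.$$
This mapping fixes $u$, and it is nonexpansive because $\omega^2+b^2=1$. Let $T_jx=x-2te_0$ for an index $j\ne i$ with $\theta_j=\theta_i'$, and let all other mappings be the identity.

Write $\rho_i,\rho_j$ for the two residual norms at $x$, and put $d=\|x-u\|$. As in Theorem 2.1, $\rho_j=2|t|$ and
$$b^2(d^2-t^2)\le\rho_i(\rho_i+\rho_j).$$
By the choice of $b$, the inequalities $\rho_i<\theta_id$ and $\rho_j<\theta_jd$ cannot both hold. Hence $\Omega=\{u\}$ and (2.10) is satisfied.

Suppose that the method evaluates $T_i$ at $w_1,\dots,w_N$ and returns $w_{N+1}$. Fix $e_0$ in advance, and choose each $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all $w_l$ with $l\le\min\{k,N+1\}$. This can be done successively, because the answer at $w_k$ then depends only on $e_0,\dots,e_k$. The output is orthogonal to all $e_k$ with $k>N$, so $\|w_{N+1}-u\|\ge\omega^NR$. Therefore
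$$N\ge\frac{2\ln(R/r)}{-\ln(1-b^2)}=(1-o(1))L_i^*,$$
which proves (b). □

**Remark 2.8** In infinite dimensions, these results compare with earlier work as follows.

(i) For one mapping and tolerance $\varepsilon_1$, about $2R/\varepsilon_1$ evaluations suffice [7, 9]. Adding a second mapping with tolerance $\varepsilon_2$ multiplies the cost of the first by about $R/(2(\varepsilon_1+\varepsilon_2))$ when both tolerances are small. This happens even if the second mapping is a known reflection.

(ii) The algorithms in [1, 2, 13] use their mappings equally often. For $m=2$, the optimal worst-case budgets have the ratio $N_1^*/N_2^*=\varepsilon_2/\varepsilon_1$.

(iii) By Theorem 2.1(b), a method that always evaluates two mappings at the same point needs asymptotically at least twice the optimal total number of evaluations. This includes Halpern's iteration applied to a convex combination.

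## 3 Applications

We return to problem (1.1). Let $C\subset H$ be nonempty, closed and convex. Let $S:C\to C$ be nonexpansive, let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $B$ be maximal monotone with $\operatorname{Dom}(B)\subset C$. The forward–backward mapping
$$T=(I+2\alpha B)^{-1}(I-2\alpha A):C\to C$$
is nonexpansive, and $F(T)=(A+B)^{-1}(0)$. We regard $C$ and $\alpha$ as known, so projections onto $C$ are not counted.

**Theorem 3.1** *Assume that $F(S)\cap(A+B)^{-1}(0)$ contains a point within distance $R$ of $x_0$. As $\max\{\varepsilon_1,\varepsilon_2\}/R\to0$, one can find $x\in C$ with $\|x-Sx\|\le\varepsilon_1$ and $\|x-Tx\|\le\varepsilon_2$ using at most*
$$(1+o(1))\frac{R^2}{\varepsilon_1(\varepsilon_1+\varepsilon_2)}$$
*evaluations of $S$, and at most*
$$(1+o(1))\frac{R^2}{\varepsilon_2(\varepsilon_1+\varepsilon_2)}$$
*evaluations each of $A$ and of the resolvent of $B$. If $H$ is infinite-dimensional, the counts for $S$ and for $A$ are each asymptotically optimal, already for $C=H$ and $B=0$.*

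*Proof* Apply Theorem 2.5 to $T_1=SP_C$ and $T_2=TP_C$, and project its output $y$ onto $C$. Since $T_iy\in C$, we have $\|P_Cy-T_iy\|\le\|y-T_iy\|\le\varepsilon_i$, as required.

For the lower bounds, take $C=H$, $B=0$, $S=T_1$ and $A=(I-T_2)/(2\alpha)$ for an arbitrary admissible pair. Evaluating $A$ is equivalent to evaluating $T_2$, so Theorem 2.1(a) applies. □

When $B$ is the normal cone operator of $C$, the zeros of $A+B$ are the solutions of the variational inequality
$$x\in C,\qquad\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.$$
In this case $T=P_C(I-2\alpha A)$. Both the upper and the lower bounds of Theorem 3.1 therefore hold for common solutions of a variational inequality and a fixed point problem.

The cost of $S$ does not decrease when the second condition comes from convex minimization or from a convex constraint.

**Theorem 3.2** *Let $H$ be infinite-dimensional and let $S:H\to H$ be nonexpansive.*

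(a) *Let $W:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and assume that $F(S)\cap\operatorname{argmin}W$ contains a point within distance $R$ of $x_0$. The least worst-case number of evaluations of $S$ needed to obtain $\|x-Sx\|\le\varepsilon_1$ and $\|\nabla W(x)\|\le L\varepsilon_2$ is*
$$(1+o(1))\frac{R^2}{\varepsilon_1(\varepsilon_1+2\varepsilon_2)}\qquad\text{as }\max\{\varepsilon_1,\varepsilon_2\}/R\to0.\tag{3.1}$$

(b) *Let $K\subset H$ be closed and convex, with $P_K$ available, and assume that $F(S)\cap K$ contains a point within distance $R$ of $x_0$. The least worst-case number of evaluations of $S$ needed to obtain $\|x-Sx\|\le\varepsilon_1$ and $\operatorname{dist}(x,K)\le\varepsilon_2$ is also given by* (3.1).

*The lower bounds hold even for a known quadratic $W$ and a known hyperplane $K$.*

*Proof* Take $T_1=S$. In (a), take $T_2=I-(2/L)\nabla W$, which is nonexpansive by the Baillon–Haddad theorem [21]. In (b), take $T_2=2P_K-I$. In both cases the second requirement reads $\|x-T_2x\|\le2\varepsilon_2$, and Theorem 2.5 gives the upper bound.

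The reflection $Z$ in the proof of Theorem 2.1 corresponds to $W(x)=\frac L2\langle x,e_0\rangle^2$ in (a) and to $K=\{e_0\}^\perp$ in (b). That proof gives the lower bounds. □

## 4 Conclusions

For a fixed number of nonexpansive mappings in an infinite-dimensional Hilbert space and small tolerances, formula (1.2) gives the worst-case cost of each mapping, including the leading constant. One anchored splitting method attains all these costs together. In particular, this determines the asymptotic numbers of evaluations of $S$ and $A$ for the problem studied in [1], with accuracy measured as in Theorem 3.1.

Three questions are not settled here. The threshold $c(m,\zeta)$ comes from a compactness argument, and we do not know whether it can be chosen independently of $m$. For $m\ge3$, the worst cases for different mappings occur on different families, so the separate budgets do not determine the least worst-case total. Finally, Theorem 3.1 gives no lower bound for the number of resolvent evaluations.
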